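\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ps}{\pi^{\star}}
\newcommand{\ph}{\widehat{\pi}}
\newcommand{\post}{\mathbb{P}_{\mathrm{post}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ov}{overlap}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\fix}{fix}

\title{Additivity of Statistical Thresholds in Attributed Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

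\begin{document}
\maketitle

\begin{abstract}
In attributed Gaussian graph matching, almost exact recovery is governed by a weighted sum of the edge signal and the feature signal. We ask whether this additivity is special to the Gaussian model, and show that it is not. We consider any fixed number of independent layers of data on the same $n$ users, assuming only that each layer is exchangeable. If each layer can replace a definite amount of Gaussian features, then these amounts add, and their sum gives the sharp threshold for both partial and almost exact recovery. We also prove a formula that expresses the joint log-posterior through the separate ones, with error $O(n\log\log n)$ whatever the laws of the layers. It gives the optimal overlap for an arbitrary graph model with Gaussian features, up to an arbitrarily small change in their strength, and an explicit answer for sparse attributed Erd\H{o}s--R\'enyi graphs. In place of truncated second moments, the proofs use one distribution-free fact: two independent samples from any law on permutations have a reasonable chance of differing by long cycles only.
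\end{abstract}

\section{Introduction and related work}
Two anonymized databases often share several kinds of information about their users. We recall what is known when they share one kind, then when they share a graph and features, and finally state the question of this paper.

\subsection{Feature-based matching and graph matching}
In the Gaussian feature model, each user has a vector in $\mathbb{R}^d$ in each database, and corresponding coordinates have correlation $\eta$. The recovery thresholds are studied by \citet{DCK} and \citet{KNW}. In the Gaussian graph model, corresponding edge weights have correlation $\rho$, and the threshold is $\rho^2n=4\log n$ \citep{Gan,WXY22}. For sparse correlated Erd\H{o}s--R\'enyi graphs, \citet{DD} located the threshold for partial recovery, and \citet{Du} expressed the optimal fraction of matched nodes through balanced loads.

\subsection{Attributed graph matching}
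Graphs with Gaussian features were analyzed by \citet{YC} for Erd\H{o}s--R\'enyi edges and by \citet{HTY} for Gaussian edges. Our starting point is the work of \citet{AYG} on the latter model. Write
\[
x=\frac{\rho^2n}{(1-\rho^2)\log n},\qquad y=\frac{\eta^2d}{(1-\eta^2)\log n}.
\]
For $d=\omega(\log n)$, they prove that almost exact recovery is possible above the line $x/4+y/2=1$, and that partial recovery is impossible below it. The graph alone needs $x=4$ and the features alone need $y=2$. So each source supplies a fraction of what is needed, and the two fractions add.

\subsection{Matching with arbitrary sources of information}
This result measures a graph in units of features: a Gaussian graph of strength $x$ replaces features of strength $x/2$. Any other source can be measured in the same way, be it a geometric graph, a list of households, or an embedding known up to rotation. This suggests the following question.
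\begin{quote}
\emph{Two independent sources can replace Gaussian features of strengths $y_1$ and $y_2$, respectively. If we combine them with each other, with no Gaussian data at all, is the threshold at $y_1+y_2=2$?}
\end{quote}
We prove that it is, for all exchangeable sources and any fixed number of them. There is a reason to doubt this. A structured source may be much worse at rejecting a permutation made of short cycles than a generic one, and two sources may share this weakness. Short cycles are also what makes second-moment computations in graph matching delicate. For arbitrary sources there is no likelihood to compute with, so we need a way of handling short cycles that does not depend on the model.

The following works are closest to ours. \citet[Section~1.2]{Du} bounds the Erd\H{o}s--R\'enyi partition function from below by a maximum over sets of nodes. He uses the tightness of this bound as a heuristic, and proves his recovery results by other arguments. Theorem~\ref{thm:post} shows that a formula of this form holds for every exchangeable model. \citet{Vas} gives a model-free sufficient condition for aligning one pair of graphs, with converses for classes of sparse inhomogeneous graphs. \citet{WH} study several databases of point features, with several hidden permutations; we have one permutation and several kinds of data. To our knowledge, neither a general rule for combining sources nor the optimal overlap of the sparse attributed Erd\H{o}s--R\'enyi model was known.

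\section{Problem formulation and main results}\label{sec:results}
\subsection{Notations}
Let $\Sn$ be the symmetric group on $[n]$. For $\sigma\in\Sn$, let $F_\sigma$ be its set of fixed points, $\fix(\sigma)=|F_\sigma|$, and $\cyc(\sigma)$ its number of cycles, fixed points included. Set $\ov(\pi,\tau)=\fix(\pi^{-1}\tau)/n$. For $S\subseteq[n]$, let
\[
[\pi]_S:=\{\tau\in\Sn:\ \tau(i)=\pi(i)\text{ for all }i\in S\}.
\]
Throughout, $n\geq3$ and $k:=\lceil(\log n)^2\rceil$, so that $n^{n/k}\leq e^n$.

For random functions $f,g$ of $S\subseteq[n]$, we write $f\lesssim g$ if there is a deterministic $\gamma_n=o(n\log n)$ such that, with high probability (w.h.p.), $f(S)\leq g(S)+\gamma_n$ for all $S$. We write $f\approx g$ if $f\lesssim g\lesssim f$.

An estimator $\ph$ of $\ps$ achieves \emph{almost exact recovery} if $\ov(\ph,\ps)\to1$ in probability. \emph{Partial recovery is impossible} if $\sup_{\ph}\dP(\ov(\ph,\ps)>\delta)\to0$ for every $\delta>0$. The \emph{optimal overlap is $q$} if, for every $\delta>0$, some estimator has overlap at least $q-\delta$ w.h.p., while $\sup_{\ph}\dP(\ov(\ph,\ps)>q+\delta)\to0$.

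\subsection{Problem formulation}
A \emph{layer} is a pair $(U,\widetilde V)$ of random elements of standard Borel spaces on which $\Sn$ acts measurably, such that
\begin{equation}\label{eq:exch}
(gU,g\widetilde V)\text{ has the same law as }(U,\widetilde V)\quad\text{for every }g\in\Sn .
\end{equation}
One should think of $U$ and $\widetilde V$ as the records of the two databases, and of $g$ as relabeling the users. Any pair of records satisfies \eqref{eq:exch} after a common uniformly random relabeling. The law of a layer may depend on $n$ in any way.

We are given a fixed number $m$ of independent layers and an independent uniform permutation $\ps$. We observe
\[
D=(D_1,\dots,D_m),\qquad D_\ell=(U_\ell,\ps\widetilde V_\ell).
\]
Let $\mu_\ell$ be the posterior law of $\ps$ given $D_\ell$, and let $\post\propto\prod_\ell\mu_\ell$ be its posterior law given $D$. The \emph{profile} of layer $\ell$ is the random set function
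\[
\iota_\ell(S):=|S|\log n+\log\mu_\ell([\ps]_S).
\]
It measures how much this layer, on its own, says about the matches of the users in $S$.

\begin{definition}
Let $a\in[0,1]$ be fixed. A layer with profile $\iota$ is
\begin{itemize}
\item \emph{worth at most $a$} if $\iota(S)\lesssim a|S|\log n$;
\item \emph{worth at least $a$} if $\iota([n])-\iota(S)\gtrsim a|S^c|\log n$.
\end{itemize}
It has \emph{value $a$} if both hold.
\end{definition}
Corollary~\ref{cor:unit} restates these conditions in terms of recovery thresholds.

\paragraph{Product layers.}
The classical models consist of i.i.d.\ pairs $(U_e,\widetilde V_e)$, where $e$ runs over the singletons of $[n]$ (node layers) or over its two-element subsets (edge layers). Suppose that one pair has a square-integrable density $\Lambda$ with respect to the product of its marginals. The kernel $\Lambda$ has the singular value $1$ on constants; let $\theta_1\geq\theta_2\geq\cdots$ be the others, all in $[0,1]$. We call the layer a \emph{regular product layer} if
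\[
1+\sum_j\theta_j^2\leq e^k\quad\text{(node layers)},\qquad \sum_j\theta_j^k\leq\frac1n\quad\text{(edge layers)}.
\]
This holds for large $n$ if $\sum_j\theta_j^2\leq n^{O(1)}$ and, for edge layers, $\theta_1$ stays away from $1$. The \emph{log-likelihood} of the layer is $\cL(S):=\sum_{e\subseteq S}\log\Lambda(U_e,\widetilde V_e)$.

By \emph{Gaussian features of rate $b$} we mean the node layer $(\mathbf X,\widetilde{\mathbf Y})$ of two $n\times d$ matrices whose pairs of corresponding entries are i.i.d.\ standard Gaussian with correlation $\eta$, where
\[
\frac{d}{2\log n}\log\frac1{1-\eta^2}\longrightarrow b<\infty .
\]
When $d=\omega(\log n)$, this means $y\to2b$.

\subsection{Main results}
\begin{theorem}[\textbf{Additivity of thresholds}]\label{thm:add}\
\begin{itemize}
\item[$(i)$] (Achievability Result) If each layer $\ell$ is worth at least $a_\ell$ and $\sum_\ell a_\ell>1$, then almost exact recovery is achievable.
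\item[$(ii)$] (Converse Result) If each layer $\ell$ is worth at most $a_\ell$ and $\sum_\ell a_\ell<1$, then partial recovery is impossible.
\end{itemize}
\end{theorem}

A layer that says more about some users than about others need not have a value. The next two theorems apply to such layers as well.

\begin{theorem}[\textbf{The joint posterior}]\label{thm:post}
For arbitrary layers, let $\Phi(S):=\sum_\ell\iota_\ell(S)-|S|\log n$. With probability at least $1-e^{-n}$, for all $S\subseteq[n]$,
\[
\Big|\log\post([\ps]_S)-\Big(\max_{T\supseteq S}\Phi(T)-\max_{T}\Phi(T)\Big)\Big|\leq4n\log\log n+(2m+9)n .
\]
The same holds if, for any of the regular product layers, $\iota_\ell$ is replaced by $\cL_\ell$ in $\Phi$.
\end{theorem}

\begin{theorem}[\textbf{Optimal overlap with Gaussian features}]\label{thm:overlap}
Take arbitrary layers, and let $f\approx\sum_\ell\iota_\ell$, where the replacement of Theorem~\ref{thm:post} is allowed. Let $nq_n(\beta)$ be the largest size of a maximizer of
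\[
\Phi_\beta(S):=f(S)-(1-\beta)|S|\log n .
\]
Suppose that we also observe independent Gaussian features of rate $b\in(0,1)$, with $d\to\infty$. For every $\varepsilon\in(0,b)$:
\begin{itemize}
\item[$(i)$] (Achievability Result) some estimator has $\ov(\ph,\ps)\geq q_n(b-\varepsilon)-\varepsilon$ w.h.p.;
\item[$(ii)$] (Converse Result) $\sup_{\ph}\dP\big(\ov(\ph,\ps)>q_n(b+\varepsilon)+\varepsilon\big)\to0$.
\end{itemize}
\end{theorem}

It follows that the value of a layer is exactly the rate of the features that it can replace.

\begin{corollary}[\textbf{Features as a unit of measurement}]\label{cor:unit}
Fix a sequence $d\to\infty$, and combine one layer with independent Gaussian features of rate $b$. The layer is worth at most $a$ if and only if partial recovery is impossible for every $b\in(0,1-a)$. It is worth at least $a$ if and only if almost exact recovery is achievable for every $b\in(1-a,1)$.
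\end{corollary}

Theorem~\ref{thm:add} and Corollary~\ref{cor:unit} answer the question of the introduction, with $a_\ell=y_\ell/2$. We next compute some values. The last two layers below do not have independent edges.

\begin{proposition}[\textbf{Values of some layers}]\label{prop:values}\
\begin{itemize}
\item[$(a)$] Gaussian features of rate $b$ have value $\min(b,1)$, for any $d\geq1$.
\item[$(b)$] Gaussian graphs with $\rho^2n/\log n\to x<\infty$ have value $\min(x/4,1)$.
\item[$(c)$] The Gram matrices $(\mathbf X\mathbf X^\top,\widetilde{\mathbf Y}\widetilde{\mathbf Y}^\top)$ of Gaussian features of rate $b$ have value $\min(b,1)$ if $d=o(\sqrt n)$.
\item[$(d)$] Let $U=\widetilde V$ be a uniformly relabeled copy of a fixed structure on $[n]$ whose automorphism group $H$ is transitive. If $\log|H|/(n\log n)\to h$, the value is $1-h$.
\end{itemize}
\end{proposition}

For example, suppose that the users live in pairs and that both databases record the pairing. By $(d)$ this has value $1/2$. If they also hold Gaussian graphs and Gram matrices as in $(b)$ and $(c)$, the threshold is $1/2+x/4+b=1$. Matching from Gram matrices alone was studied by \citet{WWXY}, and the cost of an unknown feature geometry by \citet{Geo}.

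Our last result concerns the model of \citet{YC}. Two graphs are obtained from a parent $G(n,p)$ by keeping each edge independently with probability $s$. Let $F_\lambda(t)$ be the mass of $(t,\infty)$ under the limiting balanced load distribution of $G(n,\lambda/n)$; see Section~\ref{sec:cors}.

\begin{corollary}[\textbf{Attributed Erd\H{o}s--R\'enyi graphs}]\label{cor:ER}
Let $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$, let $nps^2=\lambda>0$ be constant, and let $s$ stay away from $1$. Add Gaussian features of rate $b\in(0,1)$ with $d\to\infty$, and set $t=(1-b)/\alpha$. If $F_\lambda$ is continuous at $t$, the optimal overlap is $F_\lambda(t)$. If $t<1$ and $1/(1-t)$ is not an integer, the optimal overlap is
\[
1-\sum_{1\leq j<1/(1-t)}\frac{e^{-\lambda j}(\lambda j)^{j-1}}{j!}.
\]
\end{corollary}

\begin{remark}
The formula $F_\lambda(1/\alpha)$ without features is due to \citet{Du}. The range $t<1$ occurs only with features. At $\alpha=1$, the optimal overlap is the proportion of nodes whose component in the intersection graph has more than $1/b$ nodes. It is positive for all $\lambda,b>0$. Yet for constant $s$ and $\lambda<1$, partial recovery is impossible from the graphs alone \citep{GLM}, and for $b<1$ it is impossible from the features alone.
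\end{remark}

\subsection{Discussion}
\paragraph{The Gaussian model.}
Parts $(a)$ and $(b)$ of Proposition~\ref{prop:values} give back the line $x/4+y/2=1$. In this model, with $u=|S|/n$, we have $\Phi(S)\approx(xu^2/4+yu/2-u)\,n\log n$. Below the line, Theorem~\ref{thm:post} gives $-\log\post(\ps)\approx(1-x/4-y/2)\,n\log n$. The lower bound in this estimate is the partition function bound that \citet{AYG} obtain by a conditional second moment and Gaussian concentration.

\paragraph{Total information is not enough.}
Let each of two layers reveal $\ps$ on an independent random two thirds of the users. Their mutual informations with $\ps$ sum to about $\frac43n\log n$, but a ninth of the users cannot be matched. This is why the definition of value involves all sets $S$.

\paragraph{What the values do not determine.}
They do not decide the case $\sum_\ell a_\ell=1$. A layer that reveals $\ps$ has value $1$. So does a noiseless $n$-cycle, for which every estimator has expected overlap $1/n$. Nor do they decide exact recovery, whose Gaussian threshold is $x+y=4$ \citep{AYG}. The points $(x,y)=(3,1.2)$ and $(2.4,1.5)$ lie on opposite sides of it, and both have values $\{0.6,0.75\}$. Finally, our results are statistical, and we make no claim about running time.

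\subsection{Paper organization}
Section~\ref{sec:post} introduces the main tools and proves Theorem~\ref{thm:post}. Section~\ref{sec:add} proves Theorem~\ref{thm:add}. Section~\ref{sec:overlap} proves Theorem~\ref{thm:overlap} and the two corollaries. The remaining lemmas and Proposition~\ref{prop:values} are proved in the appendices.

\section{The posterior distribution}\label{sec:post}
\subsection{Removing short cycles}
Let $\cG$ be the set of permutations with no cycle of length in $\{2,\dots,k\}$. Fixed points are allowed, so $\mathrm{id}\in\cG$. An element of $\cG$ has at most $n/k$ cycles other than its fixed points. The next two lemmas are proved in Appendix~\ref{app:cycles}.

\begin{lemma}\label{lem:long}
For every probability measure $\nu$ on $\Sn$,
\[
\dE_{\pi\sim\nu}\left[\frac1{\nu(\pi\cG)}\right]\leq k^{2n}.
\]
\end{lemma}

Applied to a posterior, this says that we may discard every competitor that differs from $\ps$ by a short cycle, at a cost of $e^{O(n\log\log n)}$ in the partition function.

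\begin{remark}
The proof shows that a family of permutations in which any two differ by a cycle of length between $2$ and $k$ has at most $k^{2n}$ members. For cycles of length $2$, an exponential bound was conjectured by K\"orner. After progress by \citet{Cib}, it was proved by \citet{Lin}, with a better base than ours and for even cycles in general. We need all lengths up to $k$, odd ones included. We use a rank argument, as \citet{RS} did for another matrix defined by cycle types, and then the random ordering proof of the Caro--Wei bound \citep{AlS}.
\end{remark}

The second lemma follows from the first. It says that, in a quadratic form with nonnegative weights, cycles may be replaced by fixed points.

\begin{lemma}\label{lem:cycfix}
For every $w:\Sn\to[0,\infty)$ and every real $r\in[1,n]$,
\[
\sum_{\pi,\tau}w(\pi)w(\tau)\,r^{\cyc(\pi^{-1}\tau)}\leq(2ek^2)^n\sum_{\pi,\tau}w(\pi)w(\tau)\,r^{\fix(\pi^{-1}\tau)}.
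\]
\end{lemma}

\subsection{Estimates for one layer}
Exchangeability enters through the following statement.

\begin{lemma}\label{lem:sym}
Let $\mu$ be the posterior of a layer. Given $\ps=\pi$, the law of the random function $\sigma\mapsto\mu(\pi g\sigma g^{-1})$ depends neither on $\pi$ nor on $g\in\Sn$.
\end{lemma}

Let $P_\pi$ be the law of the data of a layer given $\ps=\pi$. Let $Q$ be a probability measure dominating all the $P_\pi$, and let $L_\pi=dP_\pi/dQ$. A \emph{score} is a family of functions $\psi_\pi(S)$ of the data, $P_\pi$-a.s.\ finite and depending on $\pi$ only through its restriction to $S$, such that
\begin{align}
\dE_Q\big[e^{\psi_\pi(S)}\big]&\leq1&&\text{for all }\pi\text{ and }S,\label{eq:S1}\\
\dE_{P_\pi}\big[L_{\pi\sigma}\,e^{-\psi_\pi(F_\sigma)}\big]&\leq e^n&&\text{for all }\pi\text{ and all }\sigma\in\cG.\label{eq:S2}
\end{align}
Condition \eqref{eq:S2} says that a competitor with no short cycles gains little beyond the score of the users that it matches correctly.

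\begin{lemma}\label{lem:score}
Every layer has, for a suitable $Q$, a score with $0\leq\iota(S)-\psi_{\ps}(S)\leq n$ for all $S$. A regular product layer also has, for a suitable $Q$, a score with $\psi_{\ps}=\cL$.
\end{lemma}

\begin{lemma}\label{lem:loglik}
For large $n$, the following are regular product layers.
\begin{itemize}
\item[$(a)$] Gaussian features of rate $b$. Here $\cL(S)\approx b|S|\log n$, and $\cL(\{1\})/\log n\to b$ in probability.
\item[$(b)$] Gaussian graphs with $\rho^2n/\log n\to x<\infty$. Here $\cL(S)\approx\frac{x|S|^2}{4n}\log n$.
\item[$(c)$] The graphs of Corollary~\ref{cor:ER}. Here $\cL(S)\approx\alpha E(S)\log n$, where $E(S)$ counts the edges inside $S$ that belong to both graphs under the true alignment.
\end{itemize}
\end{lemma}
These three lemmas are proved in Appendix~\ref{app:layer}.

\subsection{Lower and upper bounds for the partition function}
\begin{proof}[Proof of Theorem~\ref{thm:post}]
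For each layer take the measure $Q_\ell$, densities $L_{\ell,\pi}$ and score $\psi_{\ell,\pi}$ of Lemma~\ref{lem:score} that correspond to its term in $\Phi$. Define
\[
\Psi(S):=\sum_\ell\psi_{\ell,\ps}(S)-|S|\log n,\qquad Z(S):=\frac1{n!}\sum_{\tau\in[\ps]_S}\prod_\ell L_{\ell,\tau}.
\]
Then $0\leq\Phi-\Psi\leq mn$ and $\post([\ps]_S)=Z(S)/Z(\emptyset)$.

\paragraph{First step: lower bound.}
This is the usual change of measure for planted models \citep{ACO}. Fix $T$ and condition on the restriction of $\ps$ to $T$. The data then have density $\frac{n!}{(n-|T|)!}Z(T)\leq n^{|T|}Z(T)$ with respect to $\bigotimes_\ell Q_\ell$. By \eqref{eq:S1},
\[
\dE\big[e^{\Psi(T)}/Z(T)\big]\leq1 .
\]
We apply Markov's inequality and a union bound over $T$, and use that $Z(S)\geq Z(T)$ for $S\subseteq T$. Outside an event of probability at most $2^ne^{-2n}$,
\begin{equation}\label{eq:lower}
\log Z(S)\geq\max_{T\supseteq S}\Psi(T)-2n\qquad\text{for all }S.
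\end{equation}

\paragraph{Second step: discarding short cycles.}
Fix $S$. Given $D$ and the restriction of $\ps$ to $S$, the law of $\ps$ is $\nu=\post(\,\cdot\mid[\ps]_S)$. By Lemma~\ref{lem:long} and Markov's inequality, $\nu(\ps\cG)\geq(ek)^{-2n}$ with probability at least $1-e^{-2n}$. Hence, outside an event of probability at most $2^ne^{-2n}$,
\begin{equation}\label{eq:discard}
Z(S)\leq\frac{(ek)^{2n}}{n!}\sum_{\sigma\in\cG:\,F_\sigma\supseteq S}\ \prod_\ell L_{\ell,\ps\sigma}\qquad\text{for all }S.
\end{equation}

\paragraph{Third step: a first moment.}
The right-hand side of \eqref{eq:discard} is at most $(ek)^{2n}\,W\exp(\max_{T\supseteq S}\Psi(T))$, where
\[
W:=\frac1{n!}\sum_{\sigma\in\cG}n^{\fix(\sigma)}\prod_\ell L_{\ell,\ps\sigma}\,e^{-\psi_{\ell,\ps}(F_\sigma)} .
\]
The layers are independent given $\ps$, and at most $n!/j!$ permutations have $j$ fixed points. So \eqref{eq:S2} gives $\dE W\leq e^{mn}\sum_jn^j/j!\leq e^{(m+1)n}$. Outside a further event of probability at most $e^{-2n}$, we obtain
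\begin{equation}\label{eq:upper}
\log Z(S)\leq\max_{T\supseteq S}\Psi(T)+2n\log k+(m+5)n\qquad\text{for all }S.
\end{equation}

Apply \eqref{eq:lower} and \eqref{eq:upper} to $S$ and to $\emptyset$, and replace $\Psi$ by $\Phi$. The total error is at most $2n\log k+(2m+7)n$, and $\log k\leq2\log\log n+1$. The failure probability is at most $(2^{n+1}+1)e^{-2n}\leq e^{-n}$.
\end{proof}

\subsection{Two consequences}
The $m$ layers together form a single layer, which we call their union.

\begin{lemma}\label{lem:union}
Let $f(S)=\Phi(S)+|S|\log n$, with $\Phi$ as in Theorem~\ref{thm:post}, and let $a\geq0$. If $f(S)\lesssim a|S|\log n$, the union is worth at most $\min(a,1)$. If $f([n])-f(S)\gtrsim a|S^c|\log n$, it is worth at least $\min(a,1)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:post}, the union has profile $\iota(S)\approx|S|\log n+\max_{T\supseteq S}\Phi(T)-\max_T\Phi(T)$. In the first case we may assume $a\leq1$, since $\iota(S)\leq|S|\log n$ always. Then $\max_{T\supseteq S}\Phi(T)\lesssim(a-1)|S|\log n$, while $\max_T\Phi(T)\geq\Phi(\emptyset)=0$. In the second case,
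\[
\iota([n])-\iota(S)\approx|S^c|\log n-\max_{T\supseteq S}\big(\Phi(T)-\Phi([n])\big)\gtrsim\big(1-(1-a)_+\big)|S^c|\log n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:guess}
For an estimator $\ph$, let $\widehat S=\{i:\ph(i)=\ps(i)\}$. With probability at least $1-2e^{-n}$, there is $T\supseteq\widehat S$ such that $\Phi(T)\geq\max\Phi-4n\log\log n-(2m+11)n$.
\end{lemma}
\begin{proof}
For each $S$, the event $\ps\in[\ph]_S$ has conditional probability $\post([\ph]_S)$ given $D$. Hence
\[
\dP\big(\widehat S=S,\ \post([\ps]_S)<e^{-2n}\big)\leq e^{-2n}.
\]
Summing over $S$ shows that $\post([\ps]_{\widehat S})\geq e^{-2n}$ with probability at least $1-e^{-n}$. Now apply Theorem~\ref{thm:post}.
\end{proof}

\section{Almost exact and partial recovery}\label{sec:add}
\subsection{Achievability of almost exact recovery}
Under the assumption of Theorem~\ref{thm:add}$(i)$, Theorem~\ref{thm:post} places $\ps$ in a list of $e^{o(n\log n)}$ permutations. The $n$-cycle shows that such a list need not give recovery. We therefore bound, for each layer and each $\sigma$, a truncated Bhattacharyya coefficient between $\ps$ and $\ps\sigma$.

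Consider a layer worth at least $a$, with posterior $\mu$, and let $r=n^{1-a}$. By definition, there is $\gamma_n=o(n\log n)$ such that $\ps$ belongs w.h.p.\ to
\[
\cT:=\big\{\pi:\ \mu(\pi)>0,\ \ \mu(\pi)\geq e^{-\gamma_n}r^{-|S^c|}\mu([\pi]_S)\text{ for all }S\big\}.
\]
This set is a function of the data of the layer. Define
\[
\varphi(\sigma):=\dE\left[\sqrt{\frac{\mu(\ps\sigma)}{\mu(\ps)}}\ \one\{\ps\in\cT,\ \ps\sigma\in\cT\}\right].
\]

\begin{lemma}\label{lem:affinity}
This expectation is unchanged by conditioning on $\ps$, and for every $\sigma\in\Sn$,
\[
\varphi(\sigma)\leq(2ek)^{2n}e^{\gamma_n}\,n^{-a(n-\cyc(\sigma))}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:affinity}. The bound is weaker when $\sigma$ has many short cycles. Such permutations are also fewer, and the two effects have the same exponent $n-\cyc(\sigma)$.

\begin{proof}[Proof of Theorem~\ref{thm:add}$(i)$]
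Let $\cT_\ell$ and $\varphi_\ell$ be these objects for layer $\ell$, and let $a=\sum_\ell a_\ell>1$. Draw $\ph$ from $\post$. Since $(\ph,D)$ and $(\ps,D)$ have the same law, the event $\mathcal H$ that $\ph$ and $\ps$ both lie in $\bigcap_\ell\cT_\ell$ holds w.h.p. We have
\[
\post(\ps\sigma)\leq\sqrt{\frac{\post(\ps\sigma)}{\post(\ps)}}=\prod_\ell\sqrt{\frac{\mu_\ell(\ps\sigma)}{\mu_\ell(\ps)}} .
\]
By independence of the layers given $\ps$ and Lemma~\ref{lem:affinity}, uniformly in $\sigma$,
\[
\dP(\ph=\ps\sigma,\ \mathcal H)\leq\prod_\ell\varphi_\ell(\sigma)\leq e^{o(n\log n)}\,n^{-a(n-\cyc(\sigma))}.
\]
The number of $\sigma$ with $n-\cyc(\sigma)=j$ is the coefficient of $z^j$ in $\prod_{i=1}^{n-1}(1+iz)$, so it is at most $\binom nj n^j$. If $\sigma$ moves at least $\delta n$ points, then $j\geq\delta n/2$. Therefore, for every $\delta>0$,
\[
\dP\big(\ov(\ph,\ps)\leq1-\delta,\ \mathcal H\big)\leq e^{o(n\log n)}\,2^n\,n^{-(a-1)\delta n/2}\longrightarrow0 .
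\]
So $\dE\ov(\ph,\ps)\to1$. The same then holds for the deterministic estimator that maximizes the posterior expected overlap.
\end{proof}

\subsection{Impossibility of partial recovery}
\begin{proof}[Proof of Theorem~\ref{thm:add}$(ii)$]
Let $a=\sum_\ell a_\ell<1$. Then $\Phi(T)\lesssim-(1-a)|T|\log n$, while $\max\Phi\geq0$. Fix $\delta>0$. On an event of high probability that does not depend on the estimator, no set $T$ with $|T|>\delta n$ satisfies the inequality of Lemma~\ref{lem:guess}. By that lemma, $\sup_{\ph}\dP(|\widehat S|>\delta n)\to0$.
\end{proof}

\section{Optimal overlap}\label{sec:overlap}
Let $S_\beta$ be a maximizer of $\Phi_\beta$ of size $nq_n(\beta)$. Since $\Phi_{\beta'}(S)-\Phi_\beta(S)=(\beta'-\beta)|S|\log n$, the function $q_n$ is nondecreasing. By Lemma~\ref{lem:loglik}$(a)$, after adding Gaussian features of rate $\beta$ we can apply Theorem~\ref{thm:post} with $\Phi\approx\Phi_\beta$.

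\subsection{Achievability Result}
\begin{proof}[Proof of Theorem~\ref{thm:overlap}$(i)$]
Set aside $\lfloor\varepsilon d/b\rfloor$ feature columns. Since $d\to\infty$, they have rate $\varepsilon$ and the other columns have rate $b-\varepsilon$.

\paragraph{First step: a short list.}
Let $\dP'$ be the posterior given everything except the reserved columns. By Theorem~\ref{thm:post}, there is a deterministic $\gamma_n=o(n\log n)$ such that $\dP'([\ps]_{S_{b-\varepsilon}})\geq e^{-\gamma_n}$ w.h.p. List all partial matchings $\tau|_S$ with $\dP'([\tau]_S)\geq e^{-\gamma_n}$. The list has at most $2^ne^{\gamma_n}$ members, and w.h.p.\ it contains the restriction of $\ps$ to $S_{b-\varepsilon}$.

\paragraph{Second step: choosing from the list.}
Call a pair $(i,j)$ \emph{accepted} if the likelihood ratio $\Lambda(\mathbf X_i,\mathbf Y_j)$, computed on the reserved columns, is at least $n^{\varepsilon/2}$. Choose a member of the list with the most accepted pairs, and extend it to a permutation $\ph$. By Lemma~\ref{lem:loglik}$(a)$, w.h.p.\ at most $\varepsilon n/2$ true pairs are rejected. The chosen member then has at least $|S_{b-\varepsilon}|-\varepsilon n/2$ accepted pairs.

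It remains to show that fewer than $\varepsilon n/2$ of them are wrong. Condition on $\ps$ and on the unreserved data, which fixes the list. A wrong pair $(i,\ps(i'))$ involves two users $i\neq i'$, and each user is involved in at most two pairs of a partial matching. Any $N$ wrong pairs of a partial matching therefore contain at least $N/3$ pairs with no user in common. These are accepted independently, each with probability at most $n^{-\varepsilon/2}$ by Markov's inequality. A union bound over the members of the list and their subsets shows that some member has at least $\varepsilon n/2$ accepted wrong pairs with probability at most
\[
4^ne^{\gamma_n}n^{-\varepsilon^2n/12}=o(1).\qedhere
\]
\end{proof}

\subsection{Converse Result}
\begin{proof}[Proof of Theorem~\ref{thm:overlap}$(ii)$]
By Lemma~\ref{lem:guess}, there is $\gamma_n=o(n\log n)$ such that w.h.p., uniformly over estimators, some $T\supseteq\widehat S$ has $\Phi_b(T)\geq\Phi_b(S_{b+\varepsilon})-\gamma_n$. We also have $\Phi_{b+\varepsilon}(T)\leq\Phi_{b+\varepsilon}(S_{b+\varepsilon})$. Subtracting the first inequality from the second gives
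\[
|\widehat S|\leq|T|\leq|S_{b+\varepsilon}|+\frac{\gamma_n}{\varepsilon\log n}=nq_n(b+\varepsilon)+o(n).\qedhere
\]
\end{proof}

\subsection{Proofs of the corollaries}\label{sec:cors}
\begin{proof}[Proof of Corollary~\ref{cor:unit}]
Both ``only if'' statements follow from Theorem~\ref{thm:add} and Proposition~\ref{prop:values}$(a)$. For the others, note first that every layer is worth at most $1$. Every layer is also worth at least $0$. Indeed, $[\ps]_S$ has at most $n^{|S^c|}$ elements, so $\mu(\ps\mid[\ps]_S)<e^{-2n}n^{-|S^c|}$ has probability at most $e^{-2n}$, and we can sum over $S$. We now apply Theorem~\ref{thm:overlap} with $f=\iota$.

Let $a<1$, and suppose that partial recovery is impossible for all $b\in(0,1-a)$. Fix $0<\beta<b<1-a$. Part $(i)$ with arbitrarily small $\varepsilon$, and the monotonicity of $q_n$, give $q_n(\beta)\to0$ in probability. Hence $\max\Phi_\beta=\Phi_\beta(S_\beta)\leq\beta|S_\beta|\log n\lesssim0$. This says that $\iota(S)\lesssim(1-\beta)|S|\log n$. Let $\beta\uparrow1-a$.

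Let $a>0$, and suppose that almost exact recovery is achievable for all $b\in(1-a,1)$. Fix $1-a<b<\beta<1$. Part $(ii)$ gives $q_n(\beta)\to1$ in probability. As the layer is worth at least $0$,
\[
\max\Phi_\beta-\Phi_\beta([n])=\iota(S_\beta)-\iota([n])+(1-\beta)|S_\beta^c|\log n\lesssim0 .
\]
This says that $\iota([n])-\iota(S)\gtrsim(1-\beta)|S^c|\log n$. Let $\beta\downarrow1-a$.
\end{proof}

Let each edge of a graph split a unit of load between its endpoints so as to minimize the sum of the squared node loads. The resulting node loads are unique, and are called \emph{balanced loads} \citep{Haj}. We use two known facts. First, for $t>0$, the largest maximizer of $E(S)-t|S|$ is the set of nodes of load at least $t$ \citep[Lemma~2.1]{Du}. Second, in $G(n,\lambda/n)$ the empirical load distribution converges weakly, in probability, to a deterministic law. This follows from \citet[Theorem~1]{AnS} and local convergence to the Poisson Galton--Watson tree. The tail function of this law is $F_\lambda$.

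\begin{proof}[Proof of Corollary~\ref{cor:ER}]
By Lemma~\ref{lem:loglik}$(c)$ we may take $f(S)=\alpha E(S)\log n$ in Theorem~\ref{thm:overlap}. The intersection graph is distributed as $G(n,\lambda/n)$, and $q_n(\beta)$ is the proportion of its nodes of load at least $(1-\beta)/\alpha$. Letting $\varepsilon\to0$ gives the first claim.

Let $0<t'<1$. Adding to $S$ a neighbor of $S$ increases $E(S)-t'|S|$, so every maximizer is a union of components. The largest one omits exactly the components $C$ with $E(C)<t'|C|$. These are the trees with fewer than $1/(1-t')$ nodes. Under the assumptions of the second claim, this family is the same for all $t'$ near $t$. The proportion of nodes in tree components of size $j$ converges in probability to $e^{-\lambda j}(\lambda j)^{j-1}/j!$ \citep{AlS}, which concludes the proof.
\end{proof}

\paragraph{AI Disclosure.} The results and the text of this paper were produced by an AI model.

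\newpage
\appendix
\section{Proof of Lemmas~\ref{lem:long} and~\ref{lem:cycfix}}\label{app:cycles}
Both proofs use the following observation. Let $R$ be a positive integer and $\pi,\tau\in\Sn$. The pairs of colorings $c,c':[n]\to[R]$ with $c=c'\circ\pi=c'\circ\tau$ correspond bijectively, through $c$, to the colorings that are constant on the cycles of $\pi^{-1}\tau$.

\begin{proof}[Proof of Lemma~\ref{lem:long}]\
\paragraph{First step: a rank bound.}
Define $z_1,\dots,z_k\in\mathbb C$ by
\[
\prod_{i=1}^k(1+z_iu)=\sum_{j=0}^k\frac{u^j}{j!},
\]
and let $p_j=\sum_iz_i^j$. Taking logarithms near $u=0$ gives $\sum_{j\geq1}(-1)^{j-1}p_ju^j/j=u+O(u^{k+1})$. Hence $p_1=1$ and $p_2=\dots=p_k=0$. Consider the matrix
\[
M(\pi,\tau):=\sum_{c,c':[n]\to[k]}\Big(\prod_{i=1}^nz_{c(i)}\Big)\one\{c=c'\circ\pi\}\one\{c=c'\circ\tau\}=\prod_{C\text{ cycle of }\pi^{-1}\tau}p_{|C|}.
\]
The first expression shows that $M$ has rank at most $k^{2n}$. The second shows that $M(\pi,\pi)=1$, and that $M(\pi,\tau)=0$ when $\pi^{-1}\tau\notin\cG$. Suppose that $\pi^{-1}\tau\notin\cG$ for all distinct $\pi,\tau$ in a family $\mathcal A$. Then the submatrix indexed by $\mathcal A$ is the identity, and so $|\mathcal A|\leq k^{2n}$.

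\paragraph{Second step: random ordering.}
Give each $\pi$ in the support of $\nu$ an independent exponential clock of rate $\nu(\pi)$. Let $\mathcal A$ consist of those $\pi$ whose clock rings first among the clocks in $\pi\cG$. As $\pi\in\pi\cG$, this happens with probability $\nu(\pi)/\nu(\pi\cG)$. The set $\cG$ is closed under inversion, so distinct $\pi,\tau\in\mathcal A$ cannot satisfy $\pi^{-1}\tau\in\cG$: each would have to ring before the other. By the first step,
\[
\sum_{\pi:\,\nu(\pi)>0}\frac{\nu(\pi)}{\nu(\pi\cG)}=\dE|\mathcal A|\leq k^{2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycfix}]
Lemma~\ref{lem:long} and Jensen's inequality give $\sum_\pi\nu(\pi)\nu(\pi\cG)\geq k^{-2n}$ for every $\nu$. By homogeneity, every $v:\Sn\to[0,\infty)$ satisfies
\[
\sum_{\pi,\tau}v(\pi)v(\tau)\leq k^{2n}\sum_{\pi,\tau}v(\pi)v(\tau)\one\{\pi^{-1}\tau\in\cG\}.
\]
Let $R=\lceil r\rceil\leq\min(2r,n)$. Apply this to $v(\pi)=w(\pi)\one\{c=c'\circ\pi\}$ and sum over $c,c':[n]\to[R]$. We obtain
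\[
\sum_{\pi,\tau}w(\pi)w(\tau)R^{\cyc(\pi^{-1}\tau)}\leq k^{2n}\sum_{\pi,\tau}w(\pi)w(\tau)R^{\cyc(\pi^{-1}\tau)}\one\{\pi^{-1}\tau\in\cG\}.
\]
On the left, $R\geq r$. On the right, every $\sigma\in\cG$ satisfies $R^{\cyc(\sigma)}\leq n^{n/k}(2r)^{\fix(\sigma)}\leq(2e)^nr^{\fix(\sigma)}$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:sym}, \ref{lem:score} and~\ref{lem:loglik}}\label{app:layer}
\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Let $\overline P=\frac1{n!}\sum_\pi P_\pi$, so that $\mu(\tau)=\frac1{n!}\,dP_\tau/d\overline P$. By \eqref{eq:exch}, the map $\Gamma(u,v)=(gu,hv)$ sends $P_\tau$ to $P_{h\tau g^{-1}}$, and so it preserves $\overline P$. Hence, almost everywhere, the posterior mass of $h\tau g^{-1}$ at the data $\Gamma(u,v)$ equals the posterior mass of $\tau$ at $(u,v)$. Take $h=\pi g$. Then $\Gamma$ sends $P_{\mathrm{id}}$ to $P_\pi$. So the law of $\sigma\mapsto\mu(\pi g\sigma g^{-1})$ under $P_\pi$ is the law of $\sigma\mapsto\mu(\sigma)$ under $P_{\mathrm{id}}$.
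\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]\
\paragraph{Arbitrary layers.}
Take $Q=\overline P$, so that $L_\pi=n!\,\mu(\pi)$, and set
\[
e^{\psi_\pi(S)}:=\frac{n!}{(n-|S|)!}\,\mu([\pi]_S).
\]
This is the average of $L_\tau$ over $\tau\in[\pi]_S$. It is thus $P_\pi$-a.s.\ positive, and \eqref{eq:S1} holds. The comparison with $\iota$ follows from $1\leq n^{|S|}(n-|S|)!/n!\leq n^n/n!\leq e^n$.

Let $\sigma\in\cG$, $S=F_\sigma$ and $N=n-|S|$. Then
\[
L_{\pi\sigma}e^{-\psi_\pi(S)}=N!\,\mu(\pi\sigma\mid[\pi]_S).
\]
By Lemma~\ref{lem:sym}, the $P_\pi$-expectation of this quantity is unchanged when $\sigma$ is conjugated by a permutation of $S^c$. The conditional probabilities of the distinct conjugates sum to at most $1$. So the expectation is at most $N!$ divided by the number of conjugates, which is the order of the centralizer of $\sigma$ in the symmetric group of $S^c$. An element of this centralizer is determined by the image of one point of each cycle in $S^c$. There are at most $n/k$ such cycles, so the order is at most $n^{n/k}\leq e^n$. This proves \eqref{eq:S2}.

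\paragraph{Regular product layers.}
Write $(U,V)$ for the data, and let $Q$ make all their entries independent, with the same marginals. Then $L_\pi=\prod_e\Lambda(U_e,V_{\pi(e)})$. Set
\[
\psi_\pi(S):=\sum_{e\subseteq S}\log\Lambda(U_e,V_{\pi(e)}).
\]
Condition \eqref{eq:S1} holds by independence. For \eqref{eq:S2} we may relabel so that $\pi=\mathrm{id}$. We use the orbit decomposition of \citet{WXY23}. Let $K$ be the Hilbert--Schmidt operator with kernel $\Lambda$. Integrating along each orbit $\mathcal O$ of $\sigma$ on the indices $e\not\subseteq F_\sigma$, the expectation in \eqref{eq:S2} equals
\[
\dE_Q\prod_{e\not\subseteq F_\sigma}\Lambda(U_e,V_e)\Lambda(U_e,V_{\sigma(e)})
=\prod_{\mathcal O}\operatorname{tr}\big((K^*K)^{|\mathcal O|}\big)=\prod_{\mathcal O}\Big(1+\sum_j\theta_j^{2|\mathcal O|}\Big).
\]
For a node layer there are at most $n/k$ factors, each at most $e^k$. For an edge layer, $\sigma^{2|\mathcal O|}$ fixes both endpoints of each edge of $\mathcal O$. One endpoint lies in a cycle of length greater than $k$, so $2|\mathcal O|>k$. There are thus at most $n^2$ factors, each at most $1+1/n$. In both cases the product is at most $e^n$.
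\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loglik}]
For a standard Gaussian pair with correlation $\kappa\in[0,1)$, Mehler's formula gives $\theta_j=\kappa^j$, so $1+\sum_j\theta_j^2=(1-\kappa^2)^{-1}$. Diagonalizing the covariance shows that, under the joint law,
\begin{equation}\label{eq:gauss}
\log\Lambda=\frac12\log\frac1{1-\kappa^2}+\kappa\xi,\qquad\xi=\frac{G_1^2-G_2^2}{2},
\end{equation}
with $G_1,G_2$ independent standard Gaussians. The variable $\xi$ is centered with variance $1$, and $\dE e^{u\xi}=(1-u^2)^{-1/2}$ for $|u|<1$.

$(a)$ For $d$ coordinates, $1+\sum_j\theta_j^2=(1-\eta^2)^{-d}=n^{O(1)}$, so the layer is regular. By \eqref{eq:gauss}, $\cL(\{i\})$ has mean $(b+o(1))\log n$ and variance $d\eta^2=O(\log n)$. Hence $\dE|\cL(\{i\})-b\log n|=o(\log n)$. Summing over $i\in[n]$ and applying Markov's inequality controls all sets $S$ at once.

$(b)$ The layer is regular because $\rho\to0$. The mean of $\cL(S)$ is $\frac{x|S|^2}{4n}\log n+o(n\log n)$, uniformly in $S$. With $u=\pm(\log n)^{-1/2}$, we have
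\[
\dE e^{u(\cL(S)-\dE\cL(S))}\leq(1-u^2\rho^2)^{-n^2/4}=e^{O(n)}.
\]
Chernoff's bound and a union bound give $\max_S|\cL(S)-\dE\cL(S)|=O(n\sqrt{\log n})$ w.h.p.

$(c)$ The only nontrivial singular value is the correlation $s(1-p)/(1-ps)\leq s$, so the layer is regular. We have
\[
\Lambda(1,1)=\frac1p,\qquad\Lambda(1,0)=\Lambda(0,1)=\frac{1-s}{1-ps},\qquad\Lambda(0,0)=1+\frac{ps^2(1-p)}{(1-ps)^2}.
\]
A pair of type $(1,0)$ or $(0,1)$ occurs with probability at most $2ps$ and has $|\log\Lambda|=O(s)$. A pair of type $(0,0)$ has $|\log\Lambda|=O(ps^2)$. The sum of $|\log\Lambda|$ over all pairs of these types therefore has mean $O(n^2ps^2)=O(n)$. The remaining pairs contribute $E(S)\log(1/p)$ to $\cL(S)$, and $E([n])=O(n)$ w.h.p.
\end{proof}

\section{Proof of Lemma~\ref{lem:affinity}}\label{app:affinity}
\begin{proof}[Proof of Lemma~\ref{lem:affinity}]
We have $[\pi\sigma]_S=\pi[\sigma]_S$ and $g[\sigma]_Sg^{-1}=[g\sigma g^{-1}]_{g(S)}$. So the quantity inside the expectation is a function of $\sigma$ and of the map $\sigma'\mapsto\mu(\ps\sigma')$, and it is invariant when both are conjugated. By Lemma~\ref{lem:sym}, conditioning on $\ps$ does not change $\varphi(\sigma)$, and $\varphi$ is constant on conjugacy classes.

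\paragraph{First step: a bound with fixed points.}
Let $w(\pi)=\sqrt{\mu(\pi)}\,\one\{\pi\in\cT\}$. Conditioning on the data gives
\begin{equation}\label{eq:phi}
\varphi(\sigma)=\dE\sum_\pi w(\pi)w(\pi\sigma).
\end{equation}
For fixed $S$, the sets $[\pi]_S$ partition $\Sn$. By the definition of $\cT$, each class $C$ of this partition has $|C\cap\cT|\leq e^{\gamma_n}r^{|S^c|}$. The Cauchy--Schwarz inequality then gives $\big(\sum_{\pi\in C}w(\pi)\big)^2\leq e^{\gamma_n}r^{|S^c|}\mu(C)$. Sorting the pairs $(\pi,\tau)$ by the set $S$ on which they agree,
\[
\sum_{\pi,\tau}w(\pi)w(\tau)\,r^{\fix(\pi^{-1}\tau)-n}\leq\sum_Sr^{-|S^c|}\sum_C\Big(\sum_{\pi\in C}w(\pi)\Big)^2\leq2^ne^{\gamma_n}.
\]

\paragraph{Second step: a bound with cycles.}
Apply Lemma~\ref{lem:cycfix} to $w$ and take expectations. By \eqref{eq:phi},
\[
\sum_{\sigma}\varphi(\sigma)\,r^{\cyc(\sigma)-n}\leq(4ek^2)^ne^{\gamma_n}.
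\]
The centralizer of a given $\sigma$ has at most $n^{\cyc(\sigma)}$ elements, so its conjugacy class has at least $e^{-n}n^{n-\cyc(\sigma)}$. Keeping only this class in the sum yields
\[
\varphi(\sigma)\leq(2ek)^{2n}e^{\gamma_n}(r/n)^{n-\cyc(\sigma)},
\]
and $r/n=n^{-a}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:values}}
\begin{proof}[Proof of Proposition~\ref{prop:values}]\
\paragraph{Parts $(a)$ and $(b)$.}
Apply Lemma~\ref{lem:union} with $m=1$ and $f=\cL$, using Lemma~\ref{lem:loglik}. For $(b)$, note that $u^2\leq u$ and $1-u^2\geq1-u$ for $u=|S|/n$.

\paragraph{Part $(c)$.}
Let $\mathbf Y=\ps\widetilde{\mathbf Y}$, and let $O,O'$ be independent Haar orthogonal $d\times d$ matrices. The pair $(\mathbf XO',\mathbf YO)$ determines the two Gram matrices, and given them it is independent of $\ps$. So it has the same profile as they do. By rotation invariance, $(\ps,\mathbf XO',\mathbf YO)$ has the law of $(\ps,\mathbf X,\mathbf YO)$. It therefore suffices to compare the posterior $\mu$ and profile $\iota$ of $(\mathbf X,\mathbf YO)$ with the posterior $\mu'$ and profile $\iota'$ of $(\mathbf X,\mathbf YO,O)$. The latter are those of the features themselves.

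Let $\Delta=\iota'-\iota$. For every $S$,
\[
\dE e^{-\Delta(S)}=\dE\frac{\mu([\ps]_S)}{\mu'([\ps]_S)}\leq1,\qquad
\dE e^{\Delta(S)-\Delta([n])}=\dE\frac{\mu(\ps\mid[\ps]_S)}{\mu'(\ps\mid[\ps]_S)}\leq1 .
\]
Hence w.h.p.\ $-2n\leq\Delta(S)\leq\Delta([n])+2n$ for all $S$. Moreover, the negative part of $\Delta([n])$ has mean at most $1$, and
\[
\dE\Delta([n])=I(\ps;O\mid\mathbf X,\mathbf YO)\leq I(O;\mathbf YO\mid\mathbf X,\ps),
\]
because $O$ is independent of $(\mathbf X,\ps)$. Given $(\mathbf X,\ps)$, the matrix $\mathbf YO$ is the signal $\eta(\ps\mathbf X)O$ plus independent Gaussian noise of variance $1-\eta^2$ per entry. The signal lies in a known subspace of dimension $d^2$ and has squared norm $\eta^2\|\mathbf X\|_F^2$. By the capacity bound for the Gaussian channel and Jensen's inequality,
\[
\dE\Delta([n])\leq\frac{d^2}2\log\Big(1+\frac{\eta^2n}{d(1-\eta^2)}\Big)\leq\frac{d^2}2\log\frac n{1-\eta^2}=O(d^2\log n)=o(n\log n).
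\]
Thus $\iota\approx\iota'$, and the claim follows from $(a)$.

\paragraph{Part $(d)$.}
The posterior is uniform on $\ps H'$, where $H'$ is the automorphism group of $U$, a conjugate of $H$. So $-\log\mu([\ps]_S)$ is the entropy $J(S)$ of the restriction to $S$ of a uniform element of $H'$. All the translates $g(S)$, $g\in H'$, have the same entropy. By transitivity they cover each point $|H||S|/n$ times. Shearer's inequality \citep{AlS} gives $J(S)\geq\frac{|S|}n\log|H|$, and equality holds for $S=[n]$. Therefore
\[
\iota(S)\leq|S|\Big(\log n-\frac{\log|H|}n\Big),
\]
with equality for $S=[n]$. Both conditions in the definition of value follow, with $a=1-h$.
\end{proof}
\end{document}
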